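\documentclass[10pt,reqno]{amsart}
\usepackage{amssymb,amsthm,amsmath}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{assumptions}[theorem]{Assumptions}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\GG}{\mathbb{G}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\Aa}{\mathcal{A}}
\newcommand{\Ee}{\mathcal{E}}
\newcommand{\Ff}{\mathcal{F}}
\newcommand{\Gg}{\mathcal{G}}
\newcommand{\Ll}{\mathcal{L}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Ind}[1]{\mathbf{1}_{#1}}
\DeclareMathOperator{\Sgn}{Sgn}
\DeclareMathOperator{\dist}{dist}
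\DeclareMathOperator{\sq}{sq}

\begin{document}

\title[Solvability of Mean-Field Games with Poissonian noise]{Mean-Field Games with common Poissonian noise: the set of solvable initial states need not be Borel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In the Mean-Field Games of Hern\'andez-Hern\'andez and Ricalde-Guerrero, the players control the size of common jumps whose intensity depends on the population. We ask from which initial states such a game has an equilibrium, assuming affine dynamics, convex quadratic costs, a cube of actions, finitely many marks with bounded Lipschitz intensities, and interaction through the conditional mean. The initial states with a strong equilibrium form an analytic set, and this bound is optimal. For one fixed control problem in dimension ten, in which the players interact only through the intensity, every analytic subset of a fixed line is the existence set on that line for some smooth intensity. From the other points of the line there is not even a weak equilibrium. For unit intensity and costs that track linear maps of the mean we find a sharp threshold. If the maps have norm at most one, a strong equilibrium always exists. For every $\epsilon>0$ there is a game with norms below $1+\epsilon$, rational coefficients and no idiosyncratic noise whose existence set is not Borel.
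\end{abstract}

\maketitle

\section{Introduction}

In the theory of \textit{Mean-Field Games} (MFGs), which goes back to Lasry \& Lions \cite{LL} and Huang, Malham\'e \& Caines \cite{HMC}, existence of an equilibrium usually requires much less than uniqueness. Continuity, convexity and compactness of the set of actions are typically enough \cite{Lacker}.

This picture largely survives a common Brownian noise, if the flow of the population may carry more randomness than the noise itself. Carmona, Delarue \& Lacker \cite{CDL} constructed such \textit{weak} equilibria when the volatilities are not controlled. Barrasso \& Touzi \cite{BT} treated controlled volatilities in a relaxed formulation, where martingale measures drive the state. For a common Poisson noise with an uncontrolled jump coefficient, Bo, Wang, Wei \& Yu \cite{BWWY} studied existence in the cooperative problem.

Hern\'andez-Hern\'andez \& Ricalde-Guerrero \cite{HR} introduced MFGs with a common \textit{Poissonian} noise, as a model for rare events that strike a whole market. Each player chooses an exposure to the shocks, and the rate of the shocks responds to the population. Their Theorem 5.1 describes equilibria through a conditional McKean--Vlasov forward-backward system. Its sufficiency part assumes that this system has a solution, and they then discuss solvability in a linear-quadratic (LQ) example. Since their set of actions is compact and convex, one may hope to remove that assumption, or at least to replace it with a condition that can be checked on the data.

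The known LQ games without equilibrium do not speak against this hope. In \cite[Sec.~3.2]{BSYY} and \cite[Sec.~7]{Lacker} the actions are unbounded and the obstruction is a singular linear equation. The solvable initial means then form an affine subspace, possibly empty.

We are thus led to the following question: \textit{For a convex MFG with common Poissonian noise and a compact set of actions, how complicated can the set of initial states with an equilibrium be?} We answer it for affine dynamics, quadratic costs and interaction through the mean (Assumptions \ref{Ass}). For strong equilibria the set is always \textit{analytic}, that is, a continuous image of a Polish space (Proposition \ref{Prop:upper}). Two constructions show that ``analytic'' cannot be improved.

In the first (Theorem \ref{Thm:intensity}), the control problem is fixed and explicit, and none of its coefficients depends on the population. The additive idiosyncratic noise is arbitrary. By varying only a smooth bounded intensity, we obtain every analytic subset of a line of initial states as the existence set on that line. In the second (Theorem \ref{Thm:LQ}), the intensity is one and the players track linear maps of the mean. Equilibria exist from all initial states if these maps have norm at most one. The costs of the LQ example in \cite{HR}, with unit weights and no cross term, have norm exactly one. For suitable linear dynamics in a fixed high dimension, without idiosyncratic noise, arbitrarily small rational perturbations of these costs give a non-Borel existence set.

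In both constructions non-existence refers to all probability spaces and filtrations. A criterion built from countably many inequalities and limits of continuous functions of the initial state defines a Borel set. Hence no such criterion can be necessary and sufficient for existence, even for a single LQ game.

Several ideas are borrowed. The closest precedent is Levy's continuous-time stochastic game without Markov equilibria \cite{Levy}. From it, and from Levy \& McLennan \cite{LM}, we take the use of a continuous function that meets every Lipschitz function on a null set. Diophantine equations were encoded in differential equations by Adler \cite{Adler}, and Siegelmann \& Sontag \cite{SS} computed with saturated linear maps. Andretta \& Marcone \cite{AM} applied descriptive set theory to Cauchy problems. The positive half of Theorem \ref{Thm:LQ} is a routine application of Browder's fixed point theorem \cite{Browder}.

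Section \ref{Sec:notation} fixes the model and the notion of equilibrium. Section \ref{Sec:set} proves the upper bound and explains informally why it should be attained. Interaction through the intensity is treated in Section \ref{Sec:intensity}, and the LQ game in Section \ref{Sec:LQ}.

\section{Basic notation and preliminaries}
\label{Sec:notation}

We write $\NN=\{1,2,\ldots\}$ and use $\|\cdot\|$ for the Euclidean operator norm. The class $\mathrm{C}^\infty_b$ consists of the smooth functions that are bounded together with each of their derivatives. The Euclidean projection onto a cube $A$ is $\Pi_A$, or simply $\Pi$ when $A=[0,1]^k$. Let $\Sgn(s)=\{s/|s|\}$ for $s\neq0$ and $\Sgn(0)=[-1,1]$. For real $u,a,s$,
\begin{equation}\label{Eq:relay}
u=\Pi_{[-1,1]}(u+s)\iff u\in\Sgn(s),
\qquad
a=\Pi(a+s)\iff 2a-1\in\Sgn(s).
\end{equation}

\subsubsection*{Analytic sets}
We use three classical facts \cite[Sec.~14]{Kechris}. Projections of closed subsets of products of Polish spaces are analytic. Some analytic subsets of $[0,1]$ are not Borel. Every analytic $S\subset\RR$ is the projection of a closed subset of $\RR\times\NN^\NN$. Since $\NN^\NN$ is homeomorphic to the irrationals of $(0,\frac12)$, the last fact gives open sets $V_0,V_1,\ldots\subset\RR\times(0,\frac12)$ with
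\begin{equation}\label{Eq:analytic}
S=\Big\{\theta\ \Big|\ (\theta,z)\in\bigcap_{i\ge0}V_i\text{ for some }z\Big\}.
\end{equation}

\subsubsection*{Admissibility}
All games below belong to the following class.

\begin{assumptions}\label{Ass}
The horizon $T$ is finite and the set of actions $A\subset\RR^k$ is a compact cube. The maps $b,\gamma_1,\ldots,\gamma_l:\RR^d\times\RR^k\to\RR^d$ are affine, and $\sigma$ is a constant $d\times d$ matrix. The intensity $\lambda:\RR^d\to[0,1]^l$ is Lipschitz. The costs $f(m,x,a)$ and $g(m,x)$ are polynomials of degree at most two, convex in $(x,a)$.
\end{assumptions}

A \emph{set-up} is a probability space with filtrations $\GG\subset\FF$ satisfying the usual conditions, and processes $(m,N,W)$, such that:
\begin{enumerate}
\item every $\GG$-martingale is an $\FF$-martingale;
\item $W$ is an $\FF$-Brownian motion in $\RR^d$, independent of $\Gg_T$;
\item $m$ is $\RR^d$-valued, c\`adl\`ag and $\GG$-adapted, with $\EE[\sup_t|m_t|^2]<\infty$;
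\item $N^1,\ldots,N^l$ are $\GG$-adapted counting processes without simultaneous jumps, and each $\tilde N^j_t=N^j_t-\int_0^t\lambda_j(m_{s-})\dd s$ is an $\FF$-martingale.
\end{enumerate}
Let $\Aa$ be the set of $\FF$-predictable $A$-valued processes. For $x\in\RR^d$ and $\alpha\in\Aa$, the state and the cost are
\begin{align}
\label{Eq:state}
X^\alpha_t&=x+\int_0^t b(X^\alpha_s,\alpha_s)\dd s+\sigma W_t
+\sum_{j=1}^l\int_0^t\gamma_j(X^\alpha_{s-},\alpha_s)\dd\tilde N^j_s,\\
\label{Eq:cost}
J^m(\alpha)&=\EE\Big[\int_0^T f(m_t,X^\alpha_t,\alpha_t)\dd t+g(m_T,X^\alpha_T)\Big].
\end{align}

\begin{definition}\label{Def:MFE}
A \emph{Mean-Field Equilibrium} (MFE) from $x$ is a set-up together with a minimizer $\alpha$ of $J^m$ over $\Aa$ such that $m_t=\EE[X^\alpha_t\mid\Gg_T]$ a.s.\ for every $t$. It is \emph{strong} if $\GG$ and $\FF$ are the augmented filtrations of $N$ and $(N,W)$, respectively. The \emph{existence sets} $\Ee_s\subset\Ee_w\subset\RR^d$ consist of the initial states with a strong MFE and with an MFE, respectively.
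\end{definition}

\begin{remark}\label{Rem:compare}
An equilibrium in the sense of \cite[Def.~3.2]{HR} gives an MFE. Take for $m$ the mean of the environment $\mu$, and for $\GG$ the filtration of $(\mu,N)$. Condition (1) follows from the independence and compatibility conditions of \cite[Def.~2.4]{HR}. The controls there are left limits of adapted c\`adl\`ag processes; we call such controls \emph{regular}. They are dense in $\Aa$ for the norm of $L^2(\mathrm{d}t\otimes\mathrm{d}\PP)$, and $J^m$ is continuous, so optimality among regular controls implies optimality in $\Aa$. In the other direction, the equilibria built for Theorems \ref{Thm:intensity} and \ref{Thm:LQ}(b) are strong and have regular controls. These two results therefore hold with either definition.
\end{remark}

\begin{lemma}\label{Lem:projection}
On a set-up, let $H$ be bounded and $\FF$-predictable, and let $\bar H$ be its $\GG$-predictable projection. Then, for $t>0$,
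\[
\EE[H_t\mid\Gg_T]=\bar H_t,
\qquad
\EE\Big[\int_0^tH_s\dd\tilde N^j_s\ \Big|\ \Gg_T\Big]=\int_0^t\bar H_s\dd\tilde N^j_s,
\]
and the second identity also holds with $\mathrm{d}s$ in place of $\mathrm{d}\tilde N^j_s$.
\end{lemma}

\begin{proof}
Let $H=\xi\Ind{(u,v]}$ with $\xi$ bounded and $\Ff_u$-measurable. Condition (1) gives $\EE[\xi\mid\Gg_T]=\EE[\xi\mid\Gg_u]$. Hence $\bar H=\EE[\xi\mid\Gg_u]\Ind{(u,v]}$, and the identities hold because $\tilde N^j$ is $\Gg_T$-measurable. The monotone class theorem gives the general case.
\end{proof}

\section{The existence set of the Mean-Field Game}
\label{Sec:set}

Strong equilibria can all be placed on the canonical space of $(N,W)$. Let $\PP_0$ be the law under which $N^1,\ldots,N^l,W$ are independent unit Poisson processes and a Brownian motion. Let $\mathcal I$ be the set of $[0,1]^l$-valued processes that are predictable for the natural filtration of $N$. Let $\Aa_0$ be the set of $A$-valued processes that are predictable for that of $(N,W)$. Both are Polish spaces for the metric of $L^2(\mathrm{d}t\otimes\mathrm{d}\PP_0)$. For $\Lambda\in\mathcal I$ put
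\begin{equation}\label{Eq:density}
Z_t=1+\sum_{j=1}^l\int_0^tZ_{s-}(\Lambda^j_s-1)(\mathrm{d}N^j_s-\mathrm{d}s),
\qquad \PP^\Lambda=Z_T\,\PP_0 .
\end{equation}
By the change of measure and uniqueness theorems for point processes \cite{Jacod}, $\PP^\Lambda$ is the unique law under which $N$ has intensity $\Lambda$ in its own filtration and $W$ is an independent Brownian motion.

\begin{proposition}\label{Prop:upper}
Under Assumptions \ref{Ass}, the set $\Ee_s$ is analytic.
\end{proposition}

\begin{proof}
Given $(x,\Lambda,\alpha)\in\RR^d\times\mathcal I\times\Aa_0$, solve \eqref{Eq:state} path by path with $\tilde N=N-\int\Lambda\dd s$. Let $m$ be obtained from $X^\alpha$ by integrating out $W$. This process is c\`adl\`ag and adapted to the filtration of $N$. Since $Z_T$ is a function of $N$, it is the conditional mean of $X^\alpha$ given $N$ under both $\PP_0$ and $\PP^\Lambda$. Write $C(m,\beta)$ for the random variable inside the expectation in \eqref{Eq:cost} when the control is $\beta$. Then $x\in\Ee_s$ if and only if some $(\Lambda,\alpha)$ satisfies
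\begin{equation}\label{Eq:closed}
\begin{gathered}
\EE_0\Big[Z_T\int_0^T|\Lambda_t-\lambda(m_t)|\dd t\Big]=0,\\
\EE_0[Z_T\,C(m,\alpha)]\le\EE_0[Z_T\,C(m,\beta)]\quad\text{for all }\beta\in\Aa_0 .
\end{gathered}
\end{equation}
Under $\PP_0$, both \eqref{Eq:state} and \eqref{Eq:density} are linear equations with uniformly bounded coefficients. The moment inequality for Poisson integrals \cite[Thm.~4.4.23]{Applebaum}, Gronwall's lemma and dominated convergence show that $(X^\alpha,Z)$ depends continuously on $(x,\Lambda,\alpha)$ in the norm $\EE_0[\sup_t|\cdot|^4]^{1/4}$. By Jensen's inequality so does $m$. Thus every expectation in \eqref{Eq:closed} is continuous, and $\Ee_s$ is the projection of a closed set.
\end{proof}

The following heuristic guides the constructions, although the proofs do not use it. Suppose that the jump coefficient contains the control. A shock at time $t$ then displaces the mean by the average action taken at that very instant. The players anticipate this, so the Pontryagin condition becomes an \emph{implicit} equation for the current action. Its solution set need not be convex, even though each player solves a strictly convex problem. A limit of rapidly oscillating equilibria may therefore fail to be an equilibrium. This allows a game to enforce strict inequalities such as $(\theta,z)\in V_i$. If the population is also free to choose $z$, we arrive at \eqref{Eq:analytic}.

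\section{Interaction through the intensity}
\label{Sec:intensity}

\subsection{The control problem: Definitions}

Let $T=2$ and $A=[-1,1]^3$. There are eight marks: two \emph{primary} shocks $N^+,N^-$ and six \emph{secondary} shocks $N^{j,\pm}$, $j=1,2,3$. The state is $X=(\vartheta,s,r,q,p,e)\in\RR^{10}$, with $q,p\in\RR^3$, and it starts from $x_\theta=(\theta,0,\ldots,0)$. Up to the additive term $\sigma\dd W$, where $\sigma$ is any fixed matrix, the dynamics are
\begin{equation}\label{Eq:model}
\begin{gathered}
\mathrm{d}\vartheta=0,\qquad
\mathrm{d}s=\mathrm{d}\tilde N^+-\mathrm{d}\tilde N^-,\qquad
\mathrm{d}r=\mathrm{d}\tilde N^++\mathrm{d}\tilde N^-,\\
\mathrm{d}q=\alpha\dd t,\qquad
\mathrm{d}p=\alpha\,(\mathrm{d}\tilde N^+-\mathrm{d}\tilde N^-),\\
\mathrm{d}e=\sum_{j=1}^3\Big\{(p^j_{t-}-12)\dd\tilde N^{j,+}+(p^j_{t-}+12)\dd\tilde N^{j,-}\Big\}.
\end{gathered}
\end{equation}
The cost is
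\begin{equation}\label{Eq:model-cost}
J^m(\alpha)=\frac12\,\EE\Big[\int_0^2|\alpha_t|^2\dd t+e_2^2\Big].
\end{equation}
None of $b,\sigma,\gamma,f,g$ depends on the population, and they stay fixed throughout this section.

Fix $\phi\in\mathrm{C}_b^\infty(\RR;[-2,2])$ equal to the identity on $[-1,1]$, acting on vectors componentwise. Fix also $\kappa\in\mathrm{C}_b^\infty(\RR;[0,3])$ with $\kappa(t)=(3-t)/(2-t)$ on $[0,1]$. Let $h(t,\theta,q,a)$ be a function in $\mathrm{C}_b^\infty(\RR^8;[-1,1]^3)$ that vanishes for $t\ge1$. For $m=(\bar\vartheta,\bar s,\bar r,\bar q,\bar p,\bar e)$ define
\begin{equation}\label{Eq:lambda}
\begin{gathered}
\ell(m)=\kappa(1-\bar r)\Big\{\phi(\bar p)+\phi(\bar s)\,h\big(1-\bar r,\bar\vartheta,\bar q,\phi(\bar s)\phi(\bar p)\big)\Big\},\\
\lambda_\pm(m)=\frac12\cos^2\Big(\frac{\pi\bar s}{2}\Big),
\qquad
\lambda_{j,\pm}(m)=\frac12\Big(1\pm\frac{\ell_j(m)}{12}\Big).
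\end{gathered}
\end{equation}
Since $|\ell_j|\le12$, we have $\lambda\in\mathrm{C}_b^\infty(\RR^{10};[0,1]^8)$.

\subsection{Reduction to an implicit equation}

\begin{lemma}\label{Lem:reduction}
If the game \eqref{Eq:model}--\eqref{Eq:lambda} has an MFE from $x_\theta$, then there is a Borel function $a:[0,1]\to A$ such that
\begin{equation}\label{Eq:implicit}
a(t)=\Pi_A\big(a(t)+h(t,\theta,q(t),a(t))\big)\ \text{ a.e.},
\qquad q(t)=\int_0^ta(u)\dd u .
\end{equation}
Conversely, any such $a$, extended by zero to $(1,2]$, gives a strong MFE from $x_\theta$. Its control is $a(t)\Ind{\{t\le\tau\}}$, where $\tau$ is the time of the first primary shock.
\end{lemma}

\begin{proof}
Consider an MFE with control $\alpha$. Set $\tau=\infty$ if no primary shock occurs, and otherwise let $\varepsilon=\pm1$ be the sign of the first one. Since $\lambda_+=\lambda_-$, we have $\bar s=N^+-N^-$. Both primary intensities therefore equal $\frac12$ up to $\tau$, and they vanish between $\tau$ and the next primary shock. Hence there is a.s.\ no second primary shock, $N^++N^-$ has intensity $\Ind{\{t\le\tau\}}$, and $\PP[\tau>1]=\exp(-1)$.

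Let $\beta\in\Aa$. The martingales that make up $e$ are orthogonal, and
\[
\lambda_{j,+}(p^j-12)^2+\lambda_{j,-}(p^j+12)^2=(p^j)^2-2\ell_jp^j+144 .
\]
Moreover, $p_t$ is the sum of the martingale $\varepsilon\beta_\tau\Ind{\{t\ge\tau\}}$ and an orthogonal Brownian term that does not depend on $\beta$. So, with a constant $c_0$ independent of $\beta$,
\begin{equation}\label{Eq:J1}
J^m(\beta)=c_0+\EE\int_0^2\Big\{\frac12|\beta_t|^2
+\Ind{\{t\ge\tau\}}\Big(\frac12|\beta_\tau|^2-\varepsilon\beta_\tau\cdot\ell(m_t)\Big)\Big\}\dd t .
\end{equation}
Comparing $\alpha$ with $\alpha\Ind{[0,\tau]}$ shows that $\alpha=0$ a.e.\ after $\tau$. The same then holds for its $\GG$-predictable projection $\bar\alpha$, which we take $A$-valued. By Lemma \ref{Lem:projection}, the first nine coordinates of $m$ are
\begin{equation}\label{Eq:means}
\begin{gathered}
\bar\vartheta_t=\theta,\qquad
\bar s_t=\varepsilon\Ind{\{t\ge\tau\}},\qquad
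\bar r_t=\Ind{\{t\ge\tau\}}-t\wedge\tau,\\
\bar q_t=\int_0^{t\wedge\tau}\bar\alpha_u\dd u,\qquad
\bar p_t=\varepsilon\bar\alpha_\tau\Ind{\{t\ge\tau\}} .
\end{gathered}
\end{equation}
Thus $\ell(m_t)=\varepsilon L_\tau$ for $t\ge\tau$, where
\[
L_t=\kappa(t)\big\{\bar\alpha_t+h(t,\theta,\bar q_t,\bar\alpha_t)\big\}
\]
is $\GG$-predictable. The compensation formula for $N^++N^-$ turns \eqref{Eq:J1} into
\begin{equation}\label{Eq:J2}
J^m(\beta)=c_0+\EE\int_0^2\Big\{\frac12|\beta_t|^2
+\Ind{\{t\le\tau\}}(2-t)\Big(\frac12|\beta_t|^2-\beta_t\cdot L_t\Big)\Big\}\dd t .
\end{equation}
Pointwise minimization shows that the minimizer is a.e.\ equal to
\begin{equation}\label{Eq:BR}
\Ind{\{t\le\tau\}}\,\Pi_A\Big(\frac{2-t}{3-t}\,L_t\Big).
\end{equation}
This process is $\GG$-predictable, so $\alpha=\bar\alpha$ a.e. By the choice of $\kappa$, almost every path of $\alpha$ on the event $\{\tau>1\}$ solves \eqref{Eq:implicit}.

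Conversely, let $a$ solve \eqref{Eq:implicit}. On the canonical space put $\alpha_t=\bar\alpha_t=a(t)\Ind{\{t\le\tau\}}$, and define nine coordinates of $m$ by \eqref{Eq:means}. Since $\lambda$ does not depend on $\bar e$, they determine $\Lambda_t=\lambda(m_{t-})$. Work under $\PP^\Lambda$ and let $\bar e$ be the conditional mean of $e$ given $N$. As before there is at most one primary shock, so $m$ is the conditional mean of $X^\alpha$. Formulas \eqref{Eq:J1} and \eqref{Eq:J2} hold as above. The minimizer \eqref{Eq:BR} equals $\alpha$ on $[0,1]$ by \eqref{Eq:implicit}, and on $(1,2]$ because $L=0$ there.
\end{proof}

We also need an irregular function of the kind used in \cite{Levy,LM}.

\begin{lemma}\label{Lem:rho}
The continuous function $\rho(t)=\sum_{n\ge1}2^{-n^2}\dist(4^{n^2}t,\ZZ)$ agrees only on a null set with any locally Lipschitz function $\varphi$ defined on a subinterval of $[0,1]$.
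\end{lemma}

\begin{proof}
By restricting to compact subintervals and extending, we may assume that $\varphi$ is Lipschitz on $[0,1]$. Let $\rho_n$ be the $n$-th partial sum, so that $|\rho-\rho_n|\le2^{-(n+1)^2}$. The $n$-th term is affine with slope $\pm2^{n^2}$ on each of $2\cdot4^{n^2}$ intervals covering $[0,1]$. The Lipschitz constant of $\rho_{n-1}-\varphi$ is $o(2^{n^2})$. For large $n$, the function $\rho_n-\varphi$ is therefore monotone on each of these intervals, with slope at least $2^{n^2-1}$ in absolute value. The measure of $\{\rho=\varphi\}$ is then at most
\[
2\cdot4^{n^2}\cdot\frac{2\cdot2^{-(n+1)^2}}{2^{n^2-1}}=2^{2-2n},
\]
which tends to zero.
\end{proof}

\subsection{Solution to the Mean-Field Game}

\begin{theorem}\label{Thm:intensity}
For every analytic set $S\subset\RR$ there is $\lambda\in\mathrm{C}_b^\infty(\RR^{10};[0,1]^8)$ such that, for every $\sigma$, the game \eqref{Eq:model}--\eqref{Eq:model-cost} has the following properties.

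\noindent\textbf{(a) Necessary condition.} If there is an MFE from $x_\theta$, then $\theta\in S$.

\noindent\textbf{(b) Sufficient condition.} If $\theta\in S$, there is a strong MFE from $x_\theta$ with a regular control.

\noindent Consequently, the sets $\{\theta\mid x_\theta\in\Ee_s\}$ obtained from such intensities are exactly the analytic subsets of $\RR$.
\end{theorem}

\begin{remark}
As a function of the law, $\lambda$ is Lipschitz for the $2$-Wasserstein distance. The terminal cost is convex, the Hamiltonian has a unique minimizer in $a$, the minimized Hamiltonian is affine in $x$, and the state has moments of all orders. Of the five conditions listed in \cite[Thm.~5.1(b)]{HR}, only the solvability of the forward-backward system is left. As in the examples of \cite{HR}, the coefficients are unbounded. We do not impose the boundedness and monotonicity conditions among the standing assumptions of that paper, and we use none of its results.
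\end{remark}

\begin{proof}
Write $S$ as in \eqref{Eq:analytic}, and let $\delta_i(\theta,z)=\dist((\theta,z),\RR^2\setminus V_i)$. The intervals $I_i=[1-2^{-i-1},1-2^{-i-2}]$, $i\ge0$, cover $[\frac12,1)$. Define
\[
\psi(t,\theta,z)=2^{-i}\dist\big(t,\ \partial I_i\cup\delta_i(\theta,z)\ZZ\big)
\qquad\text{if }t\in I_i\text{ and }(\theta,z)\in V_i,
\]
and $\psi=0$ otherwise. This function is $1$-Lipschitz in $t$. It is jointly continuous, because $\psi\le2^{-i}\delta_i\le 2^{-i}$ on $I_i$. For a.e.\ $t\in I_i$,
\begin{equation}\label{Eq:slope}
|\partial_t\psi(t,\theta,z)|=2^{-i}\,\Ind{V_i}(\theta,z).
\end{equation}
Put $c(t)=(t-\frac12)^+(1-t)^+$. It is positive exactly on $(\frac12,1)$, and $c\le2^{-i}$ on $I_i$. Consider the continuous functions
\begin{align*}
h^0_1&=(1-t)^+\big\{\psi(t,\theta,q^3)-q^1+q^2\rho(t)\big\},\\
h^0_2&=(1-t)^+\big\{(c(t)-|a^1|)^+-a^2\big\},\\
h^0_3&=-c(t)\,a^3,
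\end{align*}
where superscripts on $q$ and $a$ denote coordinates. Every open set is the positivity set of a nonnegative $\mathrm{C}_b^\infty$ function bounded by one, obtained by summing bump functions with small weights. Applying this to $\{h_j^0>0\}$ and $\{h_j^0<0\}$ gives $h_j\in\mathrm{C}_b^\infty(\RR^8;[-1,1])$ with the same sign as $h_j^0$ at every point. In particular $h=0$ for $t\ge1$. Let $\lambda$ be given by \eqref{Eq:lambda}.

By \eqref{Eq:relay}, equation \eqref{Eq:implicit} says that $a^j\in\Sgn(h^0_j)$ for $j=1,2,3$. For $j=2,3$ we have $h_j^0\le0$ when $a^j=1$ and $h_j^0\ge0$ when $a^j=-1$, so the inclusion means $h^0_j=0$. Thus \eqref{Eq:implicit} is equivalent to having, a.e.\ on $(0,1)$,
\begin{equation}\label{Eq:three}
a^1\in\Sgn\big(\psi(t,\theta,q^3)-q^1+q^2\rho\big),
\qquad a^2=(c-|a^1|)^+,
\qquad c\,a^3=0 .
\end{equation}

(a) Lemma \ref{Lem:reduction} gives a solution of \eqref{Eq:three}. By the third equation, $q^3$ equals a constant $z$ on $[\frac12,1]$. Since $\psi$ vanishes for $t\le\frac12$, we have $\psi(t,\theta,q^3(t))=\psi(t,\theta,z)=:\psi(t)$ on all of $[0,1]$.

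By the second equation, $q^2$ is nondecreasing. Let $t_0$ be its last zero, and suppose that $t_0<1$. On $(t_0,1)$ the function $(q^1-\psi)/q^2$ is locally Lipschitz. By Lemma \ref{Lem:rho}, the argument of $\Sgn$ in \eqref{Eq:three} is then nonzero a.e.\ on this interval. Hence $|a^1|=1$ and $a^2=0$ a.e.\ there, and $q^2(1)=q^2(t_0)=0$. This is a contradiction, so $q^2\equiv0$.

Now $a^1\in\Sgn(\psi-q^1)$ and $|\dot\psi|\le1$, so $(q^1-\psi)^2$ is nonincreasing. It starts at zero, whence $a^1=\dot\psi$ a.e. Since $a^2=0$, the second equation gives $|\dot\psi|\ge c>0$ a.e.\ on $(\frac12,1)$. By \eqref{Eq:slope}, $(\theta,z)$ lies in every $V_i$, and $\theta\in S$.

(b) Choose $z\in(0,\frac12)$ with $(\theta,z)\in\bigcap_iV_i$, and set
\[
a^1=\partial_t\psi(\cdot,\theta,z),\qquad a^2=0,\qquad a^3=2z\,\Ind{[0,1/2]} .
\]
Then $q^1=\psi$ and $q^2=0$, and $|a^1|\ge c$ by \eqref{Eq:slope}. So \eqref{Eq:three} holds, and Lemma \ref{Lem:reduction} gives a strong MFE. The function $a^1$ is a step function on each $I_i$ and tends to zero as $t\uparrow1$. Its left-continuous version therefore gives a regular control.

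The last assertion follows from (a), (b) and Proposition \ref{Prop:upper}.
\end{proof}

\section{Linear-quadratic mean-field game}
\label{Sec:LQ}

In Section \ref{Sec:intensity} the set $S$ is stored in a smooth function. We now show that finitely many rational numbers are enough to produce a non-Borel existence set. Let $l=1$ and $\lambda\equiv1$, so that $N$ is a standard Poisson process, and let
\begin{equation}\label{Eq:tracking}
f(m,x,a)=\frac12\big|(x,a)-\Phi m\big|^2,
\qquad
g(m,x)=\frac12|x-\Psi m|^2,
\end{equation}
for linear maps $\Phi:\RR^d\to\RR^{d+k}$ and $\Psi:\RR^d\to\RR^d$. The choice $\Phi_0m=(m,0)$, $\Psi_0m=m$ gives the costs of \cite[Sec.~6.1]{HR}, in dimension $d$, with unit weights and no cross term.

\subsection{Reduction to a saturated system}

Given rational matrices $B,\Gamma,D,F,G$ and a vector $x_0$, consider the \emph{saturated system}
\begin{equation}\label{Eq:saturated}
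\begin{aligned}
x_t&=x_0+\int_0^tBa_s\dd s+\int_0^t\Gamma a_s\dd\tilde N_s,\\
a_t&=\Pi\big(Da_t+Fx_t+\EE[Gx_T\mid\Gg_t]\big)\qquad \mathrm{d}t\otimes\mathrm{d}\PP\text{-a.e.}
\end{aligned}
\end{equation}
A solution consists of a filtration $\GG$, a $\GG$-Poisson process $N$ of unit rate, and a $\GG$-predictable $[0,1]^k$-valued process $a$. It is \emph{strong} if $\GG$ is the augmented filtration of $N$.

\begin{lemma}\label{Lem:embedding}
Given \eqref{Eq:saturated} and $\epsilon>0$, there are $K\in\NN$ and a game \eqref{Eq:tracking} with rational coefficients, $A=[0,1]^k$, $\sigma=0$, $\|\Phi-\Phi_0\|<\epsilon$ and $\|\Psi-\Psi_0\|<\epsilon$, such that the following holds for every $x_0$. Each MFE from $K(x_0,0,0)$ gives a solution of \eqref{Eq:saturated}, and each strong solution of \eqref{Eq:saturated} is the control of a strong MFE from $K(x_0,0,0)$. The dimension of the game does not depend on $\epsilon$.
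\end{lemma}

\begin{proof}
Take the state $X=K(x,p,q)$, where
\[
\mathrm{d}x=B\alpha\dd t+\Gamma\alpha\dd\tilde N,\qquad
\mathrm{d}p=\alpha\dd\tilde N,\qquad
\mathrm{d}q=\alpha\dd t .
\]
Splitting $m=(m^x,m^p,m^q)$ in the same way, set
\[
\Phi m=(m,\,K^{-1}Fm^x),\qquad
\Psi m=m+K^{-2}(0,\,Dm^p,\,Gm^x).
\]
The norm bounds hold for large $K$.

Let $\alpha$ be the control of an MFE. By Lemma \ref{Lem:projection}, $(X^{\bar\alpha}_t,\bar\alpha_t)$ is the conditional expectation of $(X^\alpha_t,\alpha_t)$ given $\Gg_T$. Since $m$ is $\Gg_T$-measurable,
\[
J^m(\alpha)\ge J^m(\bar\alpha)+\frac12\,\EE\int_0^T|\alpha_t-\bar\alpha_t|^2\dd t .
\]
So $\alpha=\bar\alpha$ a.e., and $X^\alpha=m$.

Now let $\alpha$ be any $\GG$-predictable control and let $m=X^\alpha=K(x,p,q)$. For $\beta\in\Aa$, the derivative of $J^m$ at $\alpha$ in the direction $\delta=\beta-\alpha$ is
\[
\EE\Big[\int_0^T\delta_t\cdot(\alpha_t-Fx_t)\dd t
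-Dp_T\cdot\int_0^T\delta_t\dd\tilde N_t
-Gx_T\cdot\int_0^T\delta_t\dd t\Big].
\]
By the It\^o isometry and condition (1) of a set-up, this equals
\[
\EE\int_0^T\delta_t\cdot\big(\alpha_t-D\alpha_t-Fx_t-\EE[Gx_T\mid\Gg_t]\big)\dd t .
\]
As $J^m$ is convex, $\alpha$ is optimal if and only if this is nonnegative for all $\beta\in\Aa$. That is the second line of \eqref{Eq:saturated}, and both assertions follow.
\end{proof}

\subsection{Integers and analytic sets}

The next lemma recognizes zero and the reciprocals of integers.

\begin{lemma}\label{Lem:oscillator}
For $y\in[0,1]$, the problem
\[
\ddot e=u\in\Sgn(-e)\ \text{ a.e.\ on }[0,1],\qquad e(0)=0,\qquad\dot e(0)=y/2,
\]
has exactly one solution with Lipschitz derivative, and $u$ is a.e.\ equal to a step function. Moreover, $r:=\int_0^1(1-|u|)\dd t=\Ind{\{y=0\}}$, and $|e(1)|+r=0$ if and only if $y=1/n$ for some $n\in\NN$.
\end{lemma}

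\begin{proof}
The function $\frac12\dot e^2+|e|$ is Lipschitz. Its derivative vanishes a.e.\ on $\{e\ne0\}$ by the equation. It also vanishes a.e.\ on $\{e=0\}$, where the derivatives of $e$ and $|e|$ are a.e.\ zero. So it is constant. If $y=0$, then $e\equiv0$ and $u=0$ a.e. If $y>0$, every zero of $e$ is crossed with speed $y/2$. The solution then consists of parabolic arcs of duration $y$ and alternating sign. Thus $|u|=1$ a.e., and the zeros of $e$ are the multiples of $y$.
\end{proof}

We use the theorem of Davis, Putnam, Robinson and Matiyasevich \cite{Mat} in the following form. If $\mathcal R\subset\NN^5$ is recursively enumerable, there is a polynomial $P$ with integer coefficients such that $(n_0,\ldots,n_4)\in\mathcal R$ if and only if $P(n_0,\ldots,n_M)=0$ for some $n_5,\ldots,n_M\in\NN$.

\begin{lemma}\label{Lem:diophantine}
There are sets $U_0,U_1,\ldots\subset[0,1]^3$, integers $M\le M'$, and a finite list $\Ll$ of constraints on variables $\eta,\theta,z,y_0,\ldots,y_{M'}\in[0,1]$, such that:
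\begin{enumerate}
\item each constraint is a non-strict affine inequality with rational coefficients, or says that one variable is the square of another;
\item $(\eta,\theta,z)\in U_i$ if and only if $\Ll$ can be satisfied with $y_0=2^{-i}$ and with $y_1,\ldots,y_M$ reciprocals of positive integers;
\item for every analytic $S\subset[0,1]$ there is $\eta\in[0,1]$ with
\[
S=\Big\{\theta\ \Big|\ (\eta,\theta,z)\in\bigcap_{i\ge0}U_i\text{ for some }z\Big\}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
We start with the usual construction of a universal set. Let $Q_1,Q_2,\ldots$ be an effective enumeration of the closed triadic squares in $[0,1]^2$. Let $\pi:(\NN\cup\{0\})\times\NN\to\NN$ be a computable bijection. Let $O_n$ be the union of those closed intervals of the $n$-th step of the Cantor construction whose $n$-th ternary digit is $2$. Put
\[
U_i=\bigcup_{n\ge1}O_{\pi(i,n)}\times Q_n .
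\]
Given $S$ as in \eqref{Eq:analytic}, let $\eta$ be the point of the Cantor set whose digit in position $\pi(i,n)$ is $2$ exactly when $Q_n\subset V_i$. The section of $U_i$ at $\eta$ is then $V_i\cap[0,1]^2$. This proves (3).

Let $\mathcal R$ be the set of tuples $(2^i,n_1,\ldots,n_4)\in\NN^5$ such that the cube
\[
\prod_{j=1}^3\Big[\frac{n_j-1}{n_4},\frac{n_j}{n_4}\Big]
\]
lies in $O_{\pi(i,n)}\times Q_n$ for some $n$. This set is recursively enumerable. Each $O_{\pi(i,n)}\times Q_n$ is a finite union of such cubes, so $U_i$ is the union of the cubes listed with first entry $2^i$. Take the polynomial $P$ for $\mathcal R$, put $y_j=1/n_j$, and write $\zeta=(\eta,\theta,z)$. Then (2) holds for the polynomial constraints
\[
(y_0\cdots y_M)^{\deg P}P(1/y_0,\ldots,1/y_M)=0,
\qquad
y_4(1-y_j)\le y_j\zeta_j\le y_4\quad(j=1,2,3).
\]
To obtain (1), build each monomial by successive products, with a new variable for each product. Express a product by
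\[
uv=2\Big(\frac{u+v}2\Big)^2-\frac{u^2}2-\frac{v^2}2,
\]
with new variables for the average and the three squares. All new variables lie in $[0,1]$, and each affine equation is a pair of inequalities.
\end{proof}

\subsection{The threshold for existence}

\begin{theorem}\label{Thm:LQ}
Consider games satisfying Assumptions \ref{Ass}, with $l=1$, $\lambda\equiv1$ and costs \eqref{Eq:tracking}.

\noindent\textbf{(a) Norms at most one.} If $\|\Phi\|\le1$ and $\|\Psi\|\le1$, then $\Ee_s=\RR^d$.

\noindent\textbf{(b) Norms above one.} There are $d,k\in\NN$ with the following property. For every $\epsilon>0$ there are a game with $T=5$, $A=[0,1]^k$, $\sigma=0$, rational coefficients, $\|\Phi-\Phi_0\|<\epsilon$ and $\|\Psi-\Psi_0\|<\epsilon$, and an affine map $\mathbf x:\RR^2\to\RR^d$, such that for every analytic $S\subset[0,1]$ some $\eta\in[0,1]$ satisfies
\[
\{\theta\in[0,1]\mid\mathbf x(\eta,\theta)\in\Ee_w\}
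=\{\theta\in[0,1]\mid\mathbf x(\eta,\theta)\in\Ee_s\}=S .
\]
For $\theta\in S$ the control can be taken regular. In particular, neither $\Ee_s$ nor $\Ee_w$ is Borel.
\end{theorem}

\begin{remark}
In (b) one game serves all sets $S$. By Lemma \ref{Lem:diophantine}, membership in $S$ has the form ``there is $z$ such that for every $i$ there are integers solving $\Ll$''. The population chooses $z$, the Poisson process then draws $i$, and the population answers with the integers. We do not estimate $d$ and $k$, which depend on the polynomial $P$. The coefficients are finely tuned, and we make no claim about generic games.
\end{remark}

\begin{proof}[Proof of (a)]
Fix $x$ and work under $\PP_0$. In the Hilbert space
\[
L^2([0,T]\times\Omega;\RR^{d+k})\times L^2(\Omega;\RR^d),
\]
the set $\mathcal C$ of points $Y^\alpha=((X^\alpha,\alpha),X^\alpha_T)$, $\alpha\in\Aa_0$, is nonempty, bounded, closed and convex. Let $m$ be the conditional mean of $X^\alpha$ given $N$, and put $RY^\alpha=(\Phi m,\Psi m_T)$. The map $R$ is $1$-Lipschitz, and $J^m(\beta)$ is half the squared distance from $Y^\beta$ to $RY^\alpha$. Thus every fixed point of the composition of $R$ with the projection onto $\mathcal C$ is a strong MFE. A $1$-Lipschitz self-map of a nonempty bounded closed convex subset of a Hilbert space has a fixed point \cite{Browder}.
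\end{proof}

\begin{proof}[Proof of (b)]
We build a saturated system on $[0,5]$ with $x_0=(1,\eta,\theta,0,\ldots,0)$. We show that, for $(\eta,\theta)\in[0,1]^2$, it has a solution only if
\begin{equation}\label{Eq:target}
(\eta,\theta,z)\in\bigcap_{i\ge0}U_i\quad\text{for some }z,
\end{equation}
and that in this case it has a strong, regular solution. Lemmas \ref{Lem:embedding} and \ref{Lem:diophantine}(3) then give the result, with $\mathbf x(\eta,\theta)=K(x_0,0,0)$.

\smallskip
\emph{Step 1: Available operations.} The first three states are kept constant. A \emph{signal} is a rational linear combination of states and actions. Identities between signals are understood $\mathrm{d}t\otimes\mathrm{d}\PP$-a.e. The form \eqref{Eq:saturated} allows us to add:
\begin{itemize}
\item an action $a=\Pi(s)$, for any signal $s$;
\item a signal $u=2a-1\in\Sgn(s)$, through $a=\Pi(a+s)$ and \eqref{Eq:relay};
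\item a \emph{free} action, through $a=\Pi(a)$;
\item an action $a_t=\Pi(\EE[\xi_5\mid\Gg_t])$, for any state $\xi$;
\item a state $\int_0^\cdot s\dd t$ or $\int_0^\cdot s\dd N$, for any signal $s$ that involves only actions.
\end{itemize}
Time is the state $\int_0^\cdot\Pi(1)\dd t$. Using $\Sgn(t-j)$, the indicators $c_j=\Ind{(j-1,j]}(t)$ of the five \emph{stages} $j=1,\ldots,5$ are signals. If a signal satisfies $|s|\le C$ with $C\in\NN$, then
\begin{equation}\label{Eq:gate}
s^+=C\,\Pi(s/C),\qquad
c_js=C\,\Pi(s/C+c_j-1)-C\,\Pi(-s/C+c_j-1).
\end{equation}
So we may form absolute values and minima of bounded signals, and also the state
\[
\mathsf I_j[s]=\int_0^\cdot c_js\dd t .
\]
This state is zero before stage $j$, constant after it, and bounded by $C$.

\smallskip
\emph{Step 2: The system.} Each occurrence of ``free'' below is a new free action.
\begin{enumerate}
\item Let $z=\mathsf I_1[\text{free}]$ and $w=\mathsf I_1[a^*]$. Here $a^*_t=\Pi(\EE[\xi_5\mid\Gg_t])$, with $\xi$ defined in (5).
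\item Let $y_0=1-\frac12\int_0^\cdot a^0\dd N$, where $a^0=\Pi(y_0+c_2-1)$.
\item Let $y_j=\mathsf I_3[\text{free}]$ for $1\le j\le M'$.
\item For each $y\in\{w,y_1,\ldots,y_M\}$ let
\[
u_y\in\Sgn(-e_y),\qquad
e_y=\mathsf I_4\big[y/2+\mathsf I_4[u_y]\big],\qquad
r_y=\mathsf I_4[1-|u_y|].
\]
For each variable $y$ of $\Ll$ let $\sq(y)=2\,\mathsf I_4[(y+3-t)^+]$.
\item Let $\Delta$ be the sum of the following signals: $|e_y|+r_y$ for $y\in\{y_1,\ldots,y_M\}$; $|y'-\sq(y)|$ for each constraint $y'=y^2$ of $\Ll$; and $s^+$ for each constraint $s\le0$ of $\Ll$. Let $\xi=\mathsf I_5[\min(r_w,\Delta)]$.
\end{enumerate}
Consider (2) first. The process $y_0$ is nonincreasing from $1$, so $a^0_t=\Ind{(1,2]}(t)\,y_0(t-)^+$ a.e. Both sides are predictable, so they have the same integral against $N$. Hence $y_0$ is halved at each shock of stage 2 and is otherwise constant. It stays in $[0,1]$, and from time $2$ on it equals $2^{-\iota}$, where $\iota=N_2-N_1$.

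The only other references to signals defined later occur in $a^*$ and the $u_y$, which are bounded by one regardless of their inputs. Going through the list in order, every signal is therefore bounded by a constant independent of the solution and of $(\eta,\theta)\in[0,1]^2$. The constants in \eqref{Eq:gate} can be fixed in the same order. Thus (1)--(5) is a saturated system with rational matrices.

\smallskip
\emph{Step 3: Necessity.} Take any solution. From time $3$ on, $w$ and all variables of $\Ll$ are constant in time and lie in $[0,1]$. From time $4$ on, the signals in (4) that enter (5) are constant as well. We use the same letters for these final values. We have $\sq(y)=y^2$. Lemma \ref{Lem:oscillator}, applied path by path on stage 4, gives $r_w=\Ind{\{w=0\}}$. It also shows that $\Delta=0$ if and only if $\Ll$ holds and $y_1,\ldots,y_M$ are reciprocals of positive integers. Furthermore,
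\[
\xi_5=\min(\Ind{\{w=0\}},\Delta)\in[0,1],
\qquad
w=\int_0^1\EE[\xi_5\mid\Gg_t]\dd t .
\]

For each $t$, the nonnegative variable $\xi_5$ vanishes a.s.\ on $\{\EE[\xi_5\mid\Gg_t]=0\}$. By Fubini's theorem, $w>0$ a.s.\ on $\{\xi_5>0\}$. But $w>0$ forces $\xi_5=0$. Hence $\xi_5=0$ a.s. This gives $w=0$, and then $\Delta=0$ a.s.

By Lemma \ref{Lem:diophantine}(2), $(\eta,\theta,z)\in U_\iota$ a.s. The variable $z$ is $\Gg_1$-measurable, while $\iota$ is independent of $\Gg_1$ and takes each value $i\ge0$ with positive probability. Therefore $\PP[(\eta,\theta,z)\in U_i]=1$ for every $i$, and \eqref{Eq:target} follows.

\smallskip
\emph{Step 4: Sufficiency.} Let $z$ satisfy \eqref{Eq:target}. For each $i$ choose values $y^{(i)}_1,\ldots,y^{(i)}_{M'}$ as in Lemma \ref{Lem:diophantine}(2). Take the free action in (1) equal to $zc_1$, take those in (3) equal to $y_j^{(\iota)}c_3$, and let $a^*=0$. Let $u_y$ be given by Lemma \ref{Lem:oscillator} on stage 4, and let it be zero elsewhere. This is allowed, since $e_y=0$ outside stage 4 for these values of $y$. Define the remaining actions by their formulas.

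Then $\Delta=0$ on stage 5, so $\xi_5=0$ and the equation for $a^*$ holds. The left-continuous versions of all actions are adapted to the filtration of $N$ and have right limits. We have obtained a strong, regular solution.
\end{proof}

\end{document}
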